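# LIPSCHITZ FLOW MAPS WITHOUT THE CURSE OF DIMENSIONALITY: QUASI-POLYNOMIAL SAMPLE COMPLEXITY AT A FIXED NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning guarantees for one-step generative models usually assume a parametric family or require exponentially many samples in the intrinsic dimension. We show that a Lipschitz bound and a positive terminal noise level avoid both restrictions. Consider a mixture of $K$ arbitrary $L$-Lipschitz images of a $d$-dimensional Gaussian in $\mathbb R^D$, with added Gaussian noise of level $\epsilon\le L$, and put $\Lambda=L^2/\epsilon^2$. We prove that its law can be learned to total variation error $\delta$ from $\widetilde O(KD)\exp(O(\Lambda\log^4(2d\Lambda/\delta)))$ samples. For fixed $\Lambda$, this is quasi-polynomial in $d$. We then consider data whose probability flow maps are $L$-Lipschitz down to time $\epsilon/2$. These maps can be learned down to time $\epsilon$ from data alone, with the same sample bound at $d=D$. Both problems require $K\exp(\Omega(\Lambda\log^2d))$ samples when $L\ge2$, $\epsilon\le1/2$, $\Lambda\le d^{1/100}$ and $d$ is large. The results concern sample complexity; our estimators are not computationally efficient.

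## 1 Introduction

A one-step generative model turns a Gaussian seed into a sample with a single function evaluation. In flow-map learning, that function is trained to reproduce the solution map of the probability flow ODE (Boffi et al., 2024).

Anonymous (2026) asks when this is statistically feasible in high dimensions and gives two bounds, both for a loss that uses the true velocity. For generic smooth flow maps the rate is $n^{-1/(D+2)}$, which they interpret as a curse of dimensionality. For exact low-rank Gaussian mixtures satisfying a regularity condition, polynomially many samples suffice. Their practical model, GMRFlow, conditions on a cluster label and adds a neural residual to each Gaussian component flow. They leave open a theory for approximate mixtures and general architectures. Without the Gaussian formula, such a model is a small collection of nonlinear maps about which little is known beyond a Lipschitz bound. *Does a Lipschitz bound alone allow learning from fewer than exponentially many samples?*

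The usual argument suggests that it does not. To control total variation after adding noise of level $\epsilon$, one approximates the generator to Euclidean error below $\epsilon$. Truncating the Hermite expansion of a Lipschitz map at degree $J$ only guarantees squared error $L^2d/J$. The degree must then exceed $d$, and the number of coefficients is exponential.

We show that the noisy law has a much shorter description than this. After conditioning on most of the seed, the law is nearly determined by moments of logarithmic order. These moments are very smooth functions of the conditioning variable, even when the generator is rough.

### 1.1 Contributions

**Quasi-polynomial learning of Lipschitz generators.** For a fixed ratio $L/\epsilon$, noisy mixtures of Lipschitz generators are learnable with a sample size nearly linear in $K$ and $D$ and quasi-polynomial in $d$ (Theorem 5.3). No labels, separation or higher smoothness are needed. The guarantee tolerates misspecification and does not depend on network size.

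**Flow-map learning from data alone.** If the flow maps are Lipschitz on a slightly longer horizon than the one to be learned, the corresponding bound holds for regression error and transport loss (Theorem 6.2). The error is the full squared Euclidean norm, not an average over coordinates. The result includes the label-conditioned maps that GMRFlow targets, whenever they satisfy this Lipschitz condition.

**A quasi-polynomial lower bound.** For $L\ge2$, $\epsilon\le1/2$ and $\Lambda\le d^{1/100}$, the exponent in both results is optimal up to a factor $O(\log^2d)$ at constant accuracy and $D=d$ (Theorem 7.1). Polynomial sample complexity is impossible even for smooth, strongly log-concave data.

## 2 Related Work

**Nonparametric generative models.** Schreuder et al. (2021), Chae et al. (2023) and Oko et al. (2023) obtain rates governed by smoothness and dimension. Yakovlev & Puchkin (2025) study score estimation for a smooth low-dimensional generator with Gaussian noise, and Yakovlev (2026) treats one-step flows in that setting. Those analyses address small latent dimension. For general Gaussian convolutions, nearly parametric rates hold with prefactors exponential in the dimension (Goldfeld et al., 2020; Saha & Guntuboyina, 2020). We know of no earlier total variation bound subexponential in $d$ for all noisy Lipschitz generators.

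**Mixtures, moments and polynomials.** Gatmiry et al. (2024) and Chen et al. (2024) learn Gaussian mixtures through piecewise polynomial scores. They also provide running-time guarantees, but do not cover general Lipschitz components. Moment matching is a classical way to cover Gaussian mixtures (Ghosal & van der Vaart, 2001). The polynomials with centered derivatives in our proof were used with iterated Poincaré inequalities by Kothari & Steinhardt (2017) and Liu & Li (2022). Hermite truncation after smoothing is standard in learning theory (Klivans et al., 2008). Our comparison of path laws follows the information-theoretic analysis of Reeves & Pfister (2025).

**Stability of flow maps.** Chewi et al. (2025; 2026) prove that regular flow maps are stable under changes of the target law. We need only a crude estimate of this kind, which we derive from the transport-loss inequality of Anonymous (2026).

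## 3 Preliminaries

**Notation.** The vectors $g\in\mathbb R^d$ and $Z\in\mathbb R^D$, with $d\le D$, are independent standard Gaussians. The norm $\|\cdot\|$ of a vector or tensor is the Euclidean norm of its entries. We write $Pf(x)=\mathbb Ef(x+Z)$. A random vector $U$ has Poincaré constant at most $\kappa$ if $\operatorname{Var}f(U)\le\kappa\,\mathbb E\|\nabla f(U)\|^2$ for all smooth square-integrable $f$. Such a vector has moments of all orders. The constants $C,c_0>0$ are universal, and $C$ may change between occurrences.

**Flow maps.** For $x_0\sim p$ independent of $Z$, let $x_t=(1-t)x_0+tZ$ have law $\rho_t$. The velocity is
$$v(z,t)=\frac{z-\mathbb E[x_0\mid x_t=z]}{t}.$$
The flow map $X(z,r,t)$ follows $\dot z_s=v(z_s,s)$ from time $t$ back to time $r$. Put $\mathcal T_\epsilon=\{(r,t):\epsilon\le r\le t\le1\}$ and $\mathcal D=\partial_t+v\cdot\nabla_z$. If $\hat X$ is continuously differentiable and $\hat X(z,r,r)=z$, integration along trajectories gives (Anonymous, 2026, equation 6)
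$$\mathbb E\|\hat X(x_t,r,t)-X(x_t,r,t)\|^2\le(t-r)\int_r^t\mathbb E\|\mathcal D\hat X(x_s,r,s)\|^2\,ds.\tag{1}$$

**Standard facts.** We use the following results.

- **(F1) Gaussian concentration.** If $T$ is $L$-Lipschitz, then $T(g)$ has Poincaré constant at most $L^2$, and $\mathbb E\|T(g)-\mathbb ET(g)\|^2\le L^2d$. Every 1-Lipschitz function of $T(g)$ is subgaussian about its mean with variance proxy $L^2$.
- **(F2) Log-concavity.** A density $e^{-W}$ with $\nabla^2W\succeq aI\succ0$ is an $a^{-1/2}$-Lipschitz image of a standard Gaussian (Caffarelli, 2000). Its covariance is therefore at most $I/a$. If also $\nabla^2W\preceq bI$, its covariance is at least $I/b$, by Cramér–Rao.
- **(F3) I-MMSE** (Guo et al., 2005). Let $\mathrm{mmse}(s)=\mathbb E\|U-\mathbb E[U\mid\sqrt sU+Z]\|^2$, with $U$ square-integrable. This function is nonincreasing, and $I(U;U+Z)=\frac12\int_0^1\mathrm{mmse}(s)\,ds$.
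- **(F4) Density selection** (Devroye & Lugosi, 2001, Chapter 6). Given $N$ densities and $C\delta^{-2}\log(2N/\beta)$ samples from any law $\rho$, the minimum-distance estimator selects one within total variation $3\,\mathrm{opt}+\delta$ of $\rho$, with probability at least $1-\beta$. Here $\mathrm{opt}$ is the distance of the best candidate.
- **(F5) Hermite–Parseval.** For $F,G\in L^2(\mathcal N(x,I))$,
$$P(FG)(x)=\sum_{j\ge0}\frac1{j!}\langle\nabla^jPF(x),\nabla^jPG(x)\rangle.$$

## 4 Low-Order Moments under a Poincaré Inequality

We begin with the regime in which the noise variance exceeds the Poincaré constant by a logarithmic factor. Every posterior mean is then close to a polynomial of low degree.

**Theorem 4.1 (Polynomial denoisers).** *Let $k\ge1$ be an integer, let $U$ have Poincaré constant at most $1/(16k)$, and put $Y=U+Z$ with $Z$ independent of $U$. For every square-integrable $h(U)$, there is a polynomial $q$ of degree less than $k$ with*
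$$\mathbb E\big(\mathbb E[h(U)\mid Y]-q(Y)\big)^2\le4^{-k}\operatorname{Var}h(U).$$

The best polynomial denoiser depends only on low-order moments, and the denoisers at all higher noise levels determine the noisy law. This leads to a comparison with no explicit dependence on $D$.

**Theorem 4.2 (Moments determine the noisy law).** *Let $U,U'$ have Poincaré constants at most $1/(16k)$, and suppose $\mathbb E\|U\|^2,\mathbb E\|U'\|^2\le R^2$ with $R\ge1$. Put*
$$\Delta^2=\sum_{j=1}^{2k}\|\mathbb EU^{\otimes j}-\mathbb EU'^{\otimes j}\|^2.$$
*Then*
$$\mathrm{TV}(U+Z,U'+Z)^2\le4^{-k}R^2+(2kR)^{Ck}\Delta.$$

Both proofs are in Appendix A.

## 5 Learning Mixtures of Lipschitz Generators

### 5.1 Model and Metric Entropy

Fix $L\ge\epsilon>0$ and write $\Lambda=L^2/\epsilon^2$.

**Definition 5.1 (Noisy Lipschitz mixtures).** Let $\mathcal G$ be a nonempty family of $L$-Lipschitz maps $\mathbb R^d\to\mathbb R^D$ that is closed under adding constant vectors. The model $\mathcal M_K(\mathcal G,\epsilon)$ consists of the laws
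$$\sum_{c=1}^K\pi_c\operatorname{Law}\big(T_c(g)+\epsilon Z\big),\qquad T_c\in\mathcal G,$$
where $\pi$ is a probability vector.

The family may contain all $L$-Lipschitz maps, or only those computed by a chosen architecture. With the first choice, the model contains $\rho_\epsilon$ whenever $p$ is a mixture of $K$ such images of a Gaussian. Mixtures of rank-$d$ Gaussians with covariances at most $L^2I$ are the affine case.

**Theorem 5.2 (Entropy bound).** *Let $0<\delta\le1/2$. The $L$-Lipschitz maps $T:\mathbb R^d\to\mathbb R^D$ with $\mathbb ET(g)=0$ can be partitioned into $\mathcal N$ classes, where*
$$\log\mathcal N\le D\exp\big(C\Lambda\log^4(2d\Lambda/\delta)\big),$$
*such that $\mathrm{TV}(T(g)+\epsilon Z,T'(g)+\epsilon Z)\le\delta$ whenever $T,T'$ are in the same class.*

*Proof sketch.* Split the seed as $g=\sqrt{1-\tau}\,g_0+\sqrt\tau\,g_1$. Given $g_0$, the output has Poincaré constant at most $\tau L^2$. Theorem 4.2 therefore applies once $1/\tau$ exceeds $\Lambda$ by a logarithmic factor. As functions of $g_0$, the conditional moments have Hermite coefficients damped by $(1-\tau)^{j/2}$ at degree $j$. Only quasi-polynomially many coefficients matter. Appendix B.1 gives the full proof. □

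### 5.2 Sample Complexity

**Theorem 5.3 (Quasi-polynomial learning bound).** *Let $0<\delta,\beta\le1/2$. There is an estimator with the following property. Given*
$$n\ge KD\log(2KD/\beta)\,\exp\big(C\Lambda\log^4(2d\Lambda/\delta)\big)$$
*independent samples from any law $\rho$ on $\mathbb R^D$, it returns $\hat\rho\in\mathcal M_K(\mathcal G,\epsilon)$ such that, with probability at least $1-\beta$,*
$$\mathrm{TV}(\hat\rho,\rho)\le7\inf_{\rho'\in\mathcal M_K(\mathcal G,\epsilon)}\mathrm{TV}(\rho',\rho)+\delta.$$

The output is itself a one-step generator from the chosen family. To learn $\rho_\epsilon$ from clean data, one first replaces each sample $x_0$ by $(1-\epsilon)x_0+\epsilon Z$.

## 6 Learning Lipschitz Flow Maps from Data

Now let $L\ge1$ and $0<\epsilon\le1/2$.

**Definition 6.1 (Lipschitz flow class).** The class $\mathcal F_L$ consists of laws $p$ on $\mathbb R^D$ with finite second moment such that, for every $(r,t)\in\mathcal T_{\epsilon/2}$, the map $X(\cdot,r,t)$ is defined on $\mathbb R^D$, pushes $\rho_t$ to $\rho_r$, and is $L$-Lipschitz.

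For example, the condition $\nabla_zv\succeq-L_0I$ on $[\epsilon/2,1]$ gives $L=e^{L_0}$.

**Theorem 6.2 (Flow-map learning).** *Suppose the data carry labels $c\in[K]$, and the law of the data given each label belongs to $\mathcal F_L$. Let $0<\delta,\beta\le1/2$. From*
$$n\ge K\log(2K/\beta)\,\exp\big(C\Lambda\log^4(2D\Lambda/\delta)\big)$$
*independent labeled samples, one can construct maps $\hat X_c$, $L$-Lipschitz in $z$, with the following guarantee. With probability at least $1-\beta$, every label of probability at least $\delta/K$ and every $(r,t)\in\mathcal T_\epsilon$ satisfy*
$$\mathbb E\|\mathcal D_c\hat X_c(x_t,r,t)\|^2\le\delta,\qquad\mathbb E\|\hat X_c(x_t,r,t)-X_c(x_t,r,t)\|^2\le\delta.$$
*Here $x_t$, $X_c$ and $\mathcal D_c$ are defined from the law given $c$.*

The omitted labels have total probability at most $\delta$. The case $K=1$ is unconditional flow-map learning. The proof is in Appendix C.

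**Remark 6.3.** The generic bound of Anonymous (2026, Theorem 5.3) needs $\exp(O(D\log D))$ samples and uses the true velocity. It also assumes bounded support and Lipschitz Jacobians. Theorem 6.2 uses none of these, but it requires the Lipschitz bound on all of $\mathbb R^D$ and down to time $\epsilon/2$.

## 7 A Quasi-Polynomial Lower Bound

**Theorem 7.1 (Lower bound).** *Let $L\ge2$, $0<\epsilon\le1/2$, $D\ge d\ge C$ and $\Lambda\le d^{1/100}$. There is a family of mixtures with $K$ equally likely components, each of which*

- *is smooth and strongly log-concave on a $d$-dimensional subspace,*
- *is an $L$-Lipschitz image of $g$, and*
- *belongs to $\mathcal F_L$,*

*for which the following holds. Suppose an estimator receives $n$ clean labeled samples and, on every member of the family, achieves with probability at least $1/2$ a fixed one of these two goals:*

*(a) $\mathrm{TV}(\hat\rho,\rho_\epsilon)\le1/10$;*

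*(b) $\mathbb E\|\hat X_c(Z,\epsilon,1)-X_c(Z,\epsilon,1)\|^2\le1$ for every label $c$.*

*Then $n\ge K\exp(c_0\Lambda\log^2d)$.*

*Proof sketch.* Tilt a Gaussian by a random multilinear form of degree $k\asymp\Lambda\log d$. The tilt can have standard deviation $d^{1/4}$ while its Hessian stays small. Noise damps the form by a factor $e^{-O(k/\Lambda)}$, so it remains visible. It has $d^{\Omega(k)}$ unknown coefficients. See Appendix D. □

**Remark 7.2.** In this parameter range, with $D=d$ and $\delta=\beta=1/10$, both sample complexities lie between
$$K\exp(c_0\Lambda\log^2d)\qquad\text{and}\qquad K\log(2K)\exp(C\Lambda\log^4d).$$
The number of clusters enters almost linearly, while the squared Lipschitz constant enters exponentially. This gives a statistical reason to spend labels on lowering the Lipschitz constant of each component.

## 8 Conclusion

At a fixed ratio of Lipschitz constant to noise level, noisy one-step generators have quasi-polynomial sample complexity. The same holds for flow maps that remain Lipschitz on a slightly longer horizon. The exact power of $\log d$ in the exponent, between two and four, is open. We also do not know whether a Poincaré inequality alone suffices at small noise, or whether a practical training method attains these bounds.

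# Appendix

## A Proofs in Section 4

### A.1 Proof of Theorem 4.1

Let $q$ be the orthogonal projection of $\mathbb E[h(U)\mid Y]$ onto polynomials of degree less than $k$, and let $F$ be the residual. Write $\|F\|_2^2=\mathbb EF(Y)^2$, $u=PF$ and $\kappa=1/(16k)$.

For almost every value $x$ of $U$ we have $F\in L^2(\mathcal N(x,I))$. By Cauchy–Schwarz, one such $x$ suffices to make $u$ finite and smooth everywhere. Define nonnegative numbers
$$a_j^2=\frac{\mathbb E\|\nabla^ju(U)\|^2}{j!},\qquad b_j^2=\frac{\|\mathbb E\nabla^ju(U)\|^2}{j!}.$$
By (F5), $\sum_ja_j^2=\|F\|_2^2$.

**Step 1: fluctuations of the derivatives.** Applying the Poincaré inequality to every entry of $\nabla^ju$ gives $a_j^2\le b_j^2+\kappa(j+1)a_{j+1}^2$. Hence
$$a_j\le b_j+\tfrac14a_{j+1},\qquad j<k.\tag{2}$$

**Step 2: means of the derivatives.** Fix $j<k$ and put $S=\mathbb E\nabla^ju(U)$. There is a polynomial $A$ of degree at most $j$ with
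$$\nabla^jA=S,\qquad\mathbb E\nabla^iA(U)=0\quad(i<j).$$
To construct it, start from $\langle S,x^{\otimes j}\rangle/j!$ and choose the homogeneous parts of degrees $j-1,\dots,0$ in turn. Repeated use of the Poincaré inequality gives $\mathbb E\|\nabla^iA(U)\|^2\le\kappa^{j-i}\|S\|^2$.

The operator $P$ preserves the leading part of a polynomial, so $A=PG$ for a polynomial $G$ of degree at most $j$. Orthogonality and (F5) give
$$0=\mathbb E[F(Y)G(Y)]=b_j^2+\sum_{i<j}\frac1{i!}\mathbb E\langle\nabla^iu(U),\nabla^iA(U)\rangle.$$
The $i$-th summand has absolute value at most
$$a_ib_j(\kappa^{j-i}j!/i!)^{1/2}\le4^{-(j-i)}a_ib_j.$$
Therefore
$$b_j\le\sum_{i<j}4^{-(j-i)}a_i,\qquad j<k.\tag{3}$$

**Step 3: geometric growth.** We prove by induction that $a_j\le a_{j+1}/2$ for $j<k$. If this holds for all smaller indices, then (3) gives $b_j\le a_j\sum_{r\ge1}8^{-r}=a_j/7$. This includes $j=0$, where $b_0=0$. Now (2) gives $a_j\le\frac7{24}a_{j+1}$, completing the induction.

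It follows that $a_0\le2^{-k}\|F\|_2$. Since $F$ is orthogonal to $q$ and to constants,
$$\|F\|_2^2=\mathbb E\big[u(U)\,(h(U)-\mathbb Eh(U))\big]\le2^{-k}\|F\|_2\sqrt{\operatorname{Var}h(U)}.\qquad\square$$

### A.2 Proof of Theorem 4.2

For $s\in[0,1]$, put $Y_s=\sqrt sU+Z$ and $m_s(Y_s)=\mathbb E[U\mid Y_s]$. Let $q_s$ be the coordinatewise projection of $m_s$ onto polynomials of degree less than $k$. Primes denote the same objects for $U'$. Theorem 4.1, applied to $\sqrt sU$, gives
$$\mathbb E\|m_s(Y_s)-q_s(Y_s)\|^2\le4^{-k}R^2,\tag{4}$$
and likewise with primes. At $s=0$ the error is zero.

**Step 1: polynomial risks depend only on moments.** For a vector-valued polynomial $q$, define
$$J(q)=\mathbb E\|q(Y_s)\|^2-2\mathbb E\langle U,q(Y_s)\rangle.$$
This differs from $\mathbb E\|q(Y_s)-m_s(Y_s)\|^2$ by a constant independent of $q$. We claim that
$$|J(q)-J'(q)|\le\eta:=(2kR)^{Ck}\Delta\qquad\text{for }q\in\{q_s,q_s'\}.\tag{5}$$

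By symmetry, take $q=q_s$ and put $u=Pq$. Since $\mathbb E\|q(Y_s)\|^2\le R^2$, averaging (F5) over $\sqrt sU$ shows that some point $x_*$ satisfies
$$\|x_*\|^2+\sum_{j<k}\frac{\|\nabla^ju(x_*)\|^2}{j!}\le2R^2.$$
Taylor expansion about $x_*$ then gives $\|\nabla^iu(0)\|\le k\sqrt{k!}\,(2R)^k$ for every $i$.

By (F5), $J(q)=\mathbb Ew(U)$ and $J'(q)=\mathbb Ew(U')$, where
$$w(x)=\sum_{j<k}\frac{\|\nabla^ju(\sqrt sx)\|^2}{j!}-2\langle x,u(\sqrt sx)\rangle.$$
Expand $u$ about zero. This writes $w$ as a sum of at most $2k^3$ terms $\langle W,x^{\otimes j}\rangle$ with $j\le2k$. Up to a scalar of modulus at most two, each $W$ is either a tensor $\nabla^iu(0)$ or a contraction between two such tensors. The norm of such a contraction is at most the product of the norms. This proves (5).

As $q_s$ minimizes $J$,
$$J'(q_s)\le J(q_s)+\eta\le J(q_s')+\eta\le J'(q_s')+2\eta.$$
Together with (4), this shows that the single polynomial $q_s$ approximates both $m_s$ and $m_s'$, each under its own law, with squared error at most $e:=4^{-k}R^2+2\eta$.

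**Step 2: one Markov chain approximates both laws.** Let $h=1/N$, let $B$ be a Brownian motion independent of $U$, and put $S_i=ihU+B_{ih}$ for $0\le i\le N$. Denote the law of this sequence by $\mathbb P$, and its law given $U$ by $\mathbb P_U$.

Let $\mathbb Q$ be the Markov chain started at zero with increments $\mathcal N(hf_i(S_i),hI)$, where $f_0=\mathbb EU$ and $f_i(y)=q_{ih}(y/\sqrt{ih})$. The endpoint $S_N$ is sufficient for $U$. The chain rule and (F3) therefore give
$$\begin{aligned}\mathrm{KL}(\mathbb P\|\mathbb Q)&=\mathbb E\,\mathrm{KL}(\mathbb P_U\|\mathbb Q)-I(U;S_N)\\&=\frac h2\sum_{i<N}\mathbb E\|U-f_i(S_i)\|^2-\frac12\int_0^1\mathrm{mmse}(s)\,ds\\&\le\frac{e+hR^2}{2}.\end{aligned}$$
The last line uses $\mathbb E\|U-f_i(S_i)\|^2\le\mathrm{mmse}(ih)+e$ and the monotonicity of $\mathrm{mmse}$.

The same bound holds for $\mathbb P'$, with the same $\mathbb Q$. Pinsker's inequality and the triangle inequality give $\mathrm{TV}(\mathbb P,\mathbb P')\le\sqrt{e+hR^2}$. Project onto the endpoint and let $N\to\infty$. □

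## B Proofs in Section 5

### B.1 Proof of Theorem 5.2

Rescale so that $\epsilon=1$ and $T$ is $\sqrt\Lambda$-Lipschitz. Set
$$\ell=\log\frac{2d\Lambda}{\delta},\qquad R^2=\frac{8d\Lambda}{\delta},\qquad k=\Big\lceil\log_2\frac{4R}{\delta}\Big\rceil,\qquad\tau=\frac1{16k\Lambda}.$$
Choose $\eta$ so that $(2kR)^{Ck}\eta=\delta^2/16$, with the constant of Theorem 4.2. Then $k=O(\ell)$ and $\log(1/\eta)=O(\ell^2)$.

**Step 1: reduction to conditional moments.** Write $g=\sqrt{1-\tau}\,g_0+\sqrt\tau\,g_1$ with independent standard Gaussians $g_0,g_1$. Define the Hilbert-space-valued functions
$$\Phi(x)=(x^{\otimes j})_{j=1}^{2k},\qquad M_T(g_0)=\mathbb E[\Phi(T(g))\mid g_0].$$
We claim that it suffices to have, within each class,
$$\mathbb E\|M_T(g_0)-M_{T'}(g_0)\|^2\le\eta^2\delta/4.\tag{6}$$

Indeed, by (F1) and Markov's inequality, each of $\mathbb E[\|T(g)\|^2\mid g_0]$ and $\mathbb E[\|T'(g)\|^2\mid g_0]$ exceeds $R^2$ with probability at most $\delta/8$. Under (6), $\|M_T-M_{T'}\|>\eta$ has probability at most $\delta/4$.

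For every $g_0$, both conditional laws have Poincaré constant at most $\tau\Lambda=1/(16k)$. Outside the three exceptional events, Theorem 4.2 bounds the distance between the noisy conditional laws by $\delta/2$. Averaging over $g_0$ gives total variation at most $\delta$.

**Step 2: Hermite truncation.** Centering gives $\|T(g)\|\le\sqrt\Lambda(\|g\|+\sqrt d)$. Hence there is a number $G\ge1$, independent of $T$, with
$$\sum_{j=1}^{2k}\big(\mathbb E\|T(g)\|^{2j}\big)^{1/2}\le G,\qquad\log G=O(\ell^2).$$
Let $(h_\alpha)$ be the orthonormal Hermite basis on $\mathbb R^d$. Mehler's formula gives
$$M_T=\sum_\alpha(1-\tau)^{|\alpha|/2}\,t_\alpha h_\alpha,\qquad t_\alpha=\mathbb E[h_\alpha(g)\Phi(T(g))],\qquad\sum_\alpha\|t_\alpha\|^2\le G^2.$$

Put $\eta_1=\eta\sqrt\delta/12$ and $J=\lceil2\tau^{-1}\log(G/\eta_1)\rceil=O(\Lambda\ell^3)$. Dropping the terms with $|\alpha|>J$ changes $M_T$ by at most $\eta_1$ in $L^2$. The number of remaining indices is
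$$N_1\le(d+1)^J\le\exp(C\Lambda\ell^4).$$

**Step 3: encoding the coefficients.** We use Maurey's sampling argument. By Cauchy–Schwarz, $\sum_j\mathbb E[|h_\alpha(g)|\,\|T(g)\|^j]\le G$. Thus $t_\alpha/G$ is the mean of a random element of the form $\pm u^{\otimes j}$, with $\|u\|\le1$ and $1\le j\le2k$.

Put $\eta_2=\eta_1/\sqrt{N_1}$ and $N_2=\lceil G^2/\eta_2^2\rceil$. An average of $N_2$ independent copies has mean squared error at most $1/N_2$. Consequently, $t_\alpha$ is within $\eta_2$ of some sum
$$\frac G{N_2}\sum_{i=1}^{N_2}\pm u_i^{\otimes j_i}.$$
Round each $u_i$ to a net of the unit ball with mesh $\eta_2/(2kG)$ and size at most $(6kG/\eta_2)^D$. Since $\|u^{\otimes j}-u'^{\otimes j}\|\le j\|u-u'\|$, this adds error at most $\eta_2$.

The signs, orders and rounded vectors, over all $|\alpha|\le J$, form a code that determines $M_T$ to $L^2$ error $3\eta_1$. Two maps with the same code satisfy (6), since $36\eta_1^2=\eta^2\delta/4$. The logarithm of the number of codes is at most
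$$N_1N_2\big[\log(4k)+D\log(6kG/\eta_2)\big]\le D\exp(C\Lambda\ell^4).\qquad\square$$

### B.2 Proof of Theorem 5.3

Put $\delta_0=\delta/22$ and let $\mathrm{opt}$ be the infimum in the theorem. Fix $\rho^*=\sum_c\pi_c\rho_c$ in the model with $\mathrm{TV}(\rho^*,\rho)\le\mathrm{opt}+\delta_0$.

**Step 1: locating the components.** Let $B_c$ be the ball of radius $3L\sqrt D$ about the mean of $\rho_c$. By (F1) and Markov's inequality, $\rho_c(B_c)\ge3/4$. Call $c$ light if $\rho(B_c)<\delta_0/K$. Evaluating $\rho^*$ and $\rho$ on the union of the light balls gives
$$\sum_{c\text{ light}}\pi_c\le\tfrac43(\mathrm{opt}+2\delta_0).$$
With probability at least $1-\beta/2$, the first $n_0=\lceil(K/\delta_0)\log(2K/\beta)\rceil$ samples hit every ball that is not light.

**Step 2: a finite list of candidates.** Form all $K$-component mixtures with the following ingredients.

- The centered generators are chosen from a list with one centered member of $\mathcal G$ from each class of Theorem 5.2 that contains one, at accuracy $\delta_0$.
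- The means are chosen from $\delta_0\epsilon$-nets of the balls of radius $3L\sqrt D$ around the first $n_0$ samples.
- The weights are chosen from an $\ell_1$ net of the simplex with mesh $\delta_0$.

The logarithm of the list size is at most
$$K\Big[\log\mathcal N+\log n_0+D\log\frac{9\sqrt{\Lambda D}}{\delta_0}+\log\frac3{\delta_0}\Big].$$
Translating a noisy component by at most $\delta_0\epsilon$ changes it by at most $\delta_0$ in total variation. On the event in Step 1, approximate every component that is not light and choose the others arbitrarily. The resulting candidate has distance from $\rho$ at most
$$\mathrm{opt}+\delta_0+\tfrac43(\mathrm{opt}+2\delta_0)+3\delta_0\le\tfrac73\mathrm{opt}+7\delta_0.$$

**Step 3: selection.** Apply (F4) to the remaining samples, with accuracy $\delta_0$ and failure probability $\beta/2$. The error is at most $7\,\mathrm{opt}+22\delta_0$. Factors polynomial in $\Lambda/\delta$ are absorbed by the exponential in the stated sample size. □

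## C Proofs in Section 6

For $s<t$, the law $\rho_t$ is that of $ax_s+bZ'$, with a fresh standard Gaussian $Z'$ and
$$a=\frac{1-t}{1-s}\le1,\qquad b^2=t^2-a^2s^2\ge t^2-s^2.\tag{7}$$
Put $s_0=3\epsilon/4$. For $p\in\mathcal F_L$, applying (7) from $\epsilon/2$ to $s_0$ gives
$$\rho_{s_0}=\operatorname{Law}\big(a_0X(Z,\epsilon/2,1)+b_0Z'\big),\qquad a_0\le1,\quad\epsilon/2\le b_0\le\epsilon.\tag{8}$$
In particular $p$ is subgaussian, so its velocity and flow maps are smooth up to $t=1$.

### C.1 Auxiliary Lemma

**Lemma C.1 (From laws to velocities).** *Let $p,\hat p\in\mathcal F_L$ and $\mathrm{TV}(\rho_{s_0},\hat\rho_{s_0})\le\zeta\le1/4$. For every $t\in[\epsilon,1]$,*
$$\mathbb E_{\rho_t}\|v-\hat v\|^2\le(D\Lambda)^C\zeta^{1/4}.$$

*Proof.* By (8) and (F1), both laws at time $s_0$ are subgaussian with variance proxy $V=2L^2$. Each gives mass at least $3/4$ to the ball of radius $2\sqrt{VD}$ about its mean. These balls must intersect. After a common translation, both means have norm at most $4\sqrt{VD}$.

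Take $a,b$ from (7) with $s=s_0$, so that $b^2\ge7t^2/16$. Let $m(z)=\mathbb E[x_{s_0}\mid ax_{s_0}+bZ'=z]$, and define $\hat m$ similarly. We have $\nabla\log\rho_t=(am-z)/b^2$ and $v=-(z+t\nabla\log\rho_t)/(1-t)$. Hence
$$v-\hat v=-\frac{t}{(1-s_0)b^2}(m-\hat m),\tag{9}$$
also at $t=1$ by continuity.

We next bound the growth of $m$. Let $\bar x$ be the mean of $\rho_{s_0}$ and put $y=a(z-a\bar x)/b^2$. The posterior is proportional to $e^\psi\rho_{s_0}$, where
$$\psi(x)=\langle y,x-\bar x\rangle-\frac{a^2}{2b^2}\|x-\bar x\|^2.$$
The Donsker–Varadhan inequality and Jensen's inequality give, respectively,
$$\frac{\|m-\bar x\|^2}{2V}\le\mathrm{KL}(\text{posterior}\,\|\,\rho_{s_0})\le\|y\|\,\|m-\bar x\|+\frac{VD}{2b^2}.$$
Thus $\|m-\bar x\|\le2V\|y\|+V\sqrt D/b$. The same argument applies to $\hat m$. Since $L$ and $1/\epsilon$ are at most $\sqrt\Lambda$, both $m$ and $\hat m$ have third moments at most $(D\Lambda)^C$ under both $\rho_t$ and $\hat\rho_t$.

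Finally, write $\rho_t(m-\hat m)=(\rho_tm-\hat\rho_t\hat m)+(\hat\rho_t-\rho_t)\hat m$. Integration and Cauchy–Schwarz give
$$\mathbb E_{\rho_t}\|m-\hat m\|\le\int\|x\|\,|\rho_{s_0}-\hat\rho_{s_0}|+\int\|\hat m\|\,|\rho_t-\hat\rho_t|\le(D\Lambda)^C\sqrt\zeta.$$
Conclude using $\mathbb E\|f\|^2\le(\mathbb E\|f\|\,\mathbb E\|f\|^3)^{1/2}$ and (9). □

### C.2 Proof of Theorem 6.2

First let $K=1$. The family
$$\mathcal G=\{a_0X^p(\cdot,\epsilon/2,1):p\in\mathcal F_L\}$$
consists of $L$-Lipschitz maps. It is closed under adding constants because $\mathcal F_L$ is closed under translation.

Add noise to the data to obtain samples of $\rho_{s_0}$. By (8), Theorem 5.3 applies with $d=D$, noise level $b_0$ and no misspecification. Run it at accuracy $\zeta=\delta^4(D\Lambda)^{-C}$, with $C$ sufficiently large. The sample size has the stated form because $\log(1/\zeta)=O(\log(D\Lambda/\delta))$.

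The output is the marginal $\hat\rho_{s_0}$ of some $\hat p\in\mathcal F_L$. Return its flow map $\hat X$. Since $\partial_t\hat X+(\nabla_z\hat X)\hat v=0$,
$$\|\mathcal D\hat X\|=\|(\nabla_z\hat X)(v-\hat v)\|\le L\|v-\hat v\|.$$
Lemma C.1 proves the transport-loss bound, and (1) proves the regression bound.

For general $K$, a label of probability at least $\delta/K$ receives at least $n\delta/(2K)$ samples, except with probability $e^{-n\delta/(8K)}$. Apply the preceding estimator to each label with failure probability $\beta/(2K)$, and take a union bound. □

## D Proofs in Section 7

### D.1 Proof of Theorem 7.1

It suffices to take $D=d$. Extra data coordinates can be set to zero. They carry no information, and their flow map is multiplication by $r/t\le1$.

All asymptotics below are as $d\to\infty$, uniformly over $16\le\Lambda\le d^{0.01}$. Put
$$k=\lceil\Lambda\log d/100\rceil,\qquad m=\lfloor d/k\rfloor,\qquad N=m^k.$$
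For large $d$ we have $3\le k\le d^{0.011}$. Divide the first $km$ coordinates of $\xi\in\mathbb R^d$ into blocks $\xi^1,\dots,\xi^k\in\mathbb R^m$.

**Step 1: a packing of tensors.** For an order-$k$ tensor $A$, let $q_A(\xi)=\langle A,\xi^1\otimes\cdots\otimes\xi^k\rangle$. Let $\|A\|_{\rm inj}$ be the supremum of $|q_A|$ over unit blocks.

A product of nets of mesh $1/(2k)$ has at most $(6k)^{km}$ points and approximates this supremum within a factor two. Hoeffding's inequality therefore shows that at least half of the tensors in $\{\pm1\}^N$ satisfy $\|A\|_{\rm inj}\le Ck\sqrt m$.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of the cube. Greedy selection gives a set $\Theta$ of such tensors with
$$|\Theta|\ge\tfrac12e^{N/8},\qquad\|A-A'\|^2\ge N\quad(A\ne A').$$

**Step 2: the distributions.** Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Define
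$$\chi(\xi)=\prod_{j=1}^k\phi\big(k(\|\xi^j\|^2/m-1)\big),\qquad f_A=\frac{\chi q_A}{\sqrt N},\qquad H_A=d^{1/4}f_A.$$
On the support of $\chi$, a product of $i\le k$ block norms is at most $e\,m^{i/2}$. There the value, gradient and Hessian operator norm of $q_A/\sqrt N$ are at most $e\|A\|_{\rm inj}$ times $1$, $\sqrt{k/m}$ and $k/m$, respectively. Also, $\|\nabla\chi\|\le Ck^{3/2}/\sqrt m$ and $\|\nabla^2\chi\|_{\rm op}\le Ck^3/m$. Consequently, everywhere,
$$\|\nabla f_A\|\le Ck^{5/2},\qquad|H_A|\le d,\qquad\|\nabla^2H_A\|_{\rm op}\le\frac{Cd^{1/4}k^4}{\sqrt m}\le h:=d^{-1/6}.\tag{10}$$

Let $\xi$ have density proportional to $\exp(-\|\xi\|^2/2+H_A(\xi))$, and let $p_A$ be the law of $L\xi/2$. By (F2), $p_A$ is an $L$-Lipschitz image of $g$. By (10), $\mathrm{KL}(p_A\|p_{A'})\le4d$.

To check that $p_A\in\mathcal F_L$, we use the comparison argument of Kim & Milman (2012). Put $V_t=t^2+(1-t)^2L^2/2$. By (F2), $\operatorname{Cov}(x_0\mid x_t)\preceq L^2t^2I/(2V_t)$. Since
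$$\nabla_zv=\frac It-\frac{1-t}{t^3}\operatorname{Cov}(x_0\mid x_t),$$
we obtain $\frac{V_t'}{2V_t}I\preceq\nabla_zv\preceq I/t$. The flow thus exists globally, and Grönwall's inequality bounds its Lipschitz constant by
$$\sqrt{V_r/V_t}\le\sqrt{1+L^2/2}\le L.$$

**Step 3: the tensor is visible in a moment.** Let $\eta=\xi^2\otimes\cdots\otimes\xi^k$. The law of $\xi$ is invariant under changing the signs of two blocks. Hence, for $j\ge2$, block $\xi^j$ has mean zero given $\xi^2,\dots,\xi^{j-1}$.

Apply (F2) to the conditional law of all remaining coordinates. It shows that the conditional covariance of $\xi^j$ lies between $I/(1+h)$ and $I/(1-h)$. Iterating, and using $hk\to0$, gives
$$\|\mathbb E\eta\eta^\top-I\|_{\rm op}=o(1).\tag{11}$$

By (F1) and (F2), the event that some block has $\|\xi^j\|^2\ge m(1+1/k)$ has probability at most $ke^{-m/(Ck^2)}\le e^{-d^{0.9}}$. The same bound holds for $\varrho\xi+\sqrt{1-\varrho^2}Z$ with $0\le\varrho\le1$, because this vector has centered blocks and is a $(1-h)^{-1/2}$-Lipschitz Gaussian image. All integrands below have $L^2$ norm at most $e^{Ck\log d}$. By Cauchy–Schwarz, inserting or removing the cutoff changes their expectations by $o(1)$.

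View tensors as matrices from blocks $2,\dots,k$ to block $1$. For $\|B\|\le2\sqrt N$, integration by parts in $\xi^1$ and (11) give
$$\begin{aligned}\frac{\mathbb E_Aq_B(\xi)}{\sqrt N}&=\frac{\mathbb E_A\langle\nabla_{\xi^1}H_A,B\eta\rangle}{\sqrt N}\\&=\frac{d^{1/4}}N\mathbb E_A\langle A\eta,B\eta\rangle+o(1)=d^{1/4}\Big(\frac{\langle A,B\rangle}N+o(1)\Big).\end{aligned}\tag{12}$$

**Step 4: separation after adding noise.** Write $x_\epsilon=wY$, where $Y=\varrho\xi+\sqrt{1-\varrho^2}Z$. Here $w\ge1/2$ and
$$\varrho^{-2}=1+\frac{4\epsilon^2}{(1-\epsilon)^2L^2}\le1+\frac{16}{\Lambda},$$
so $\varrho^k\ge d^{-0.08}/2$.

Multilinearity gives $\mathbb E[q_B(Y)\mid\xi]=\varrho^kq_B(\xi)$. For distinct $A,A'\in\Theta$, take $B=A-A'$ in (12) and put $f=f_A-f_{A'}$. Then
$$\mathbb E_Af(Y)-\mathbb E_{A'}f(Y)\ge d^{0.17}/5.$$
By (10), $f$ is $d^{0.03}$-Lipschitz. By (F1), its variance under either law is at most $2d^{0.06}$. Chebyshev's inequality gives
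$$\mathrm{TV}(\rho_\epsilon^A,\rho_\epsilon^{A'})\ge0.95.\tag{13}$$
Coupling the two laws through a common seed also gives
$$\mathbb E\|X^A(Z,\epsilon,1)-X^{A'}(Z,\epsilon,1)\|\ge d^{0.14}/10>2.\tag{14}$$

**Step 5: Fano's inequality.** Draw $A_1,\dots,A_K$ independently and uniformly from $\Theta$. Let component $c$ be $p_{A_c}$ translated by a known vector, and denote its noisy law by $\rho_c$. Choose the translations so far apart that there is a fixed partition $(\Omega_c)$ with
$$\|K\rho_\epsilon\mathbf 1_{\Omega_c}-\rho_c\|_1\le0.01$$
for all $c$ and all choices of tensors.

If goal (a) is met, then
$$\frac1K\sum_c\|K\hat\rho\mathbf 1_{\Omega_c}-\rho_c\|_1\le0.21.$$
Decode each $A_c$ by the nearest candidate in $L^1$. By (13), a decoding error requires the corresponding summand to be at least $0.95$. Thus at least three quarters of the tensors are recovered. If goal (b) is met, (14) allows all of them to be recovered.

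In either case, some index $c$ is decoded correctly with probability at least $3/8$. On average $n/K$ samples carry that label, so the mutual information between $A_c$ and the data is at most $4dn/K$. Fano's inequality gives
$$\frac38\le\frac{4dn/K+\log2}{\log|\Theta|}.$$
Therefore $n\ge KN/(Cd)$. Since $N\ge d^{0.98k}$ and $k\ge\Lambda\log d/100$, we obtain $n\ge K\exp(c_0\Lambda\log^2d)$. □
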